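# Classes of Linear Separability for Several Sets in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ finite planar sets that a linear machine separates, the class of linear separability of one of them is the region assigned to it by every separating machine. We show that the number of points needed to obtain a convex polygon as a class, up to projective equivalence, is polynomially equivalent to its extension complexity. For $n\ge k$ and $k$ above an absolute constant, the largest number of edges of a class defined by $n$ points is $(2n/k)^{\Theta(k)}$. When $k$ is part of the input, testing separability in the plane is as hard as testing general linear inequalities, under strongly polynomial reductions.

## 1. Introduction

A linear machine is a layer of $k$ linear units followed by a winner-take-all rule. If it fits the training data, some new points receive the same label whichever fitting weights are chosen. For two sets $X,Y$, the paper [1] calls this region the class of linear separability $C_Y(X)$, and shows that it is cut out by hyperplanes through data points. In the plane, $n$ points thus give a class with at most $n$ edges.

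We ask which regions occur as classes when there are more than two sets. It turns out that planar data can encode a linear program exactly. A polygon that is the projection of a polytope with $m$ facets is projectively equivalent to a class defined by $O(m^2)$ points, and this order is optimal. A class can have exponentially many edges even when its own set has only two points.

Section 2 fixes the notation. Section 3 recalls earlier work and gives the construction, its consequences and an example. Section 4 states what remains open.

## 2. Preliminaries

A *sample* consists of $k\ge2$ disjoint nonempty finite sets $X_1,\dots,X_k\subset\mathbb R^2$, with $n$ points in all. A *machine* is a tuple $f=(f_1,\dots,f_k)$ of affine functions. It *separates* the sample if $f_i(p)>f_j(p)$ for all $p\in X_i$ and $j\ne i$. It *weakly separates* the sample if these inequalities hold with $\ge$. For a separable sample, the *class* of $X_i$ is
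$$C_i=\{z: f_i(z)>f_j(z)\text{ for all }j\neq i\text{ and all separating }f\}.$$
For $k=2$ this is the class of [1].

We use the following **shadow rule**. Suppose that $f$ weakly separates, $o\in X_j$, and the segment $[o,z]$ contains a point $p\ne o$ of $\operatorname{conv}X_i$. Then $f_i(z)\ge f_j(z)$, because $f_i-f_j$ is nonpositive at $o$ and nonnegative at $p$.

The *extension complexity* $\operatorname{xc}(Q)$ of a convex polygon $Q$ is the least number of facets of a polytope having $Q$ as an affine image. By Yannakakis's theorem [13], it equals the nonnegative rank of the slack matrix. It is therefore a projective invariant, and allowing unbounded polyhedra does not change it.

A *cap* is a polygon $\operatorname{conv}\{(\psi(t),t):0\le t\le1\}$, where $\psi$ is convex, piecewise linear and not affine. Every convex polygon is projectively equivalent to a cap. Indeed, choose a point $o$ beyond one edge $pp'$ and strictly inside the half-planes of all other edges. Send to infinity a line through $o$ that misses the polygon, and take the images of the lines $op$, $op'$ as $t=0$, $t=1$.

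We write $\delta_p$ for evaluation at $p$.

## 3. Linear Separability of Several Sets

The closest earlier work falls into three groups.

- **Testing.** Separability by a linear machine is a linear program [4], and the decision regions form a power diagram [3]. For fixed $k$ and fixed dimension it is decided in linear time [10]. For two sets in variable dimension it is equivalent to linear programming [6]. Similar completeness results are known for other structured programs [11].
- **Forced labels.** The region on which all consistent classifiers agree underlies perfect selective classification [7]. The upper bound theorem [9] bounds the number of edges of a planar class by $n^{O(k)}$. I know of no earlier superpolynomial lower bound.
- **Projections.** Polygons can have exponentially more edges than their extension complexity [5]. Our example adapts Yarotsky's sawtooth formula for the square function [14].

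The multipliers below can be read as forces between hinged plates, a viewpoint borrowed from rigidity theory [12].

### 3.1. The class of a set relative to several others

**Property 3.1.** *For a separable sample, $z\in C_i$ if and only if $f_i(z)\ge f_j(z)$ for all $j$ and all weakly separating $f$. The set $C_i$ is a projection of a polyhedron with at most $n(k-1)^2$ facets.*

**Proof.** Every weakly separating machine is a limit of separating ones. Conversely, if a separating machine has a tie $f_i(z)=f_j(z)$, lowering $f_i$ slightly gives a separating machine with $f_i(z)<f_j(z)$. This proves the first assertion.

By Farkas's lemma, $z\in C_i$ exactly when each of the $k-1$ forms $f\mapsto f_i(z)-f_j(z)$ is a nonnegative combination of the $n(k-1)$ sample constraints. These forms depend affinely on $z$. □

**Definition 3.1.** A *chain program* has variables $\theta_0,\dots,\theta_m$, $m\ge1$, divided into a sequence of $T$ nonempty groups of at most $q$ variables. It has affine equations, each involving one group or two consecutive groups. It has convex piecewise linear costs $\psi_1,\dots,\psi_m$ on $[0,1]$, with $\nu$ breakpoints in all, end points included. For every $t\in[0,1]$, the equations must have a solution in $[0,1]^{m+1}$ with $\theta_0=t$. The *value* $\psi(t)$ is the minimum of $\sum_{i\ge1}\psi_i(\theta_i)$ over these solutions.

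The value is convex and piecewise linear.

### 3.2. The sample of a chain program

Fix a chain program. Adding constants, we assume that all $\psi_i$ are positive.

The sets of our sample will occupy the cells of a grid. A column acts as a function $\gamma x+v(y)$, and each vertical grid line allows $v$ to change within a prescribed subspace. Imposing this by equalities would need points with two labels. We impose one inequality in place of each equality, and use a large auxiliary linear form to fix the signs of the multipliers.

**Notations.**

- The *nodes* $0,\dots,R$ form $T$ consecutive *blocks*, one per group. A block consists of a run of six *spare* nodes, two nodes for each variable of the group, and a second run of six spare nodes. Thus $R=O(Tq)$.
- *Row* $r$ is $[r-1,r]$. Pairing the nodes of each block consecutively gives three spare rows per run and one row per variable. The row of $\theta_0$ is $r_0$. The increasing affine map from $[0,1]$ onto the middle third of the row of $\theta_i$ is $h_i$.
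- The row between blocks $g$ and $g+1$ is *joint* $g$. There are no *cuts* of type 1. The cuts of type 2 are the odd joints, and those of type 3 are the even joints. The cuts of a type divide the nodes into the *intervals* of that type.
- $V$ is the space of continuous functions on $[0,R]$ that are affine on each row. We specify them at the nodes. Put $\phi(r)=r^2$ and $\zeta_j(r)=(-j)^r$ for $j=1,2,3$.
- For $v\in V$ and a set $I$ of nodes, $v^I\in V$ equals $v$ on $I$ and zero at the other nodes. For $I=\{0,\dots,r-1\}$ we write $v^{<r}$.

A *wall* is a function $\zeta\in V$ with strictly alternating signs at the nodes, together with a type. The *basic wall* of type $j$ is $\zeta_j$. In each row $r$ that is not a cut of its type, a wall has one zero $y_r$.

A function $v$ vanishes at $y_r$ exactly when $v/\zeta$ agrees at $r-1$ and $r$. So the common kernel of the $\delta_{y_r}$ is
$$Z(\zeta)=\operatorname{span}\{\zeta^I: I\text{ an interval of the type of }\zeta\}.$$
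The function $\zeta^{<r}$ vanishes at all these zeros except $y_r$. Hence the $\delta_{y_r}$ are independent, and every linear form $\mu$ annihilating $Z(\zeta)$ satisfies
$$\mu=\sum_rF_r\,\delta_{y_r},\qquad F_r=\frac{\mu(\zeta^{<r})}{\zeta^{<r}(y_r)}.\tag{1}$$
We call the $F_r$ the *weights* of $\mu$ on the wall, and put $F_r=0$ at cuts.

**Property 3.2.** *Let $U$ be spanned by $1,y,\phi$ and $Z(\zeta_1),Z(\zeta_2),Z(\zeta_3)$.*

*(a) An element of $U$ is determined by its values at the spare nodes.*

*(b) There is a combination $\mu^0$ of the evaluations at the spare nodes, with no zero coefficient, that annihilates $U$ and has the following property. On each basic wall, its weights satisfy $F_r\ne0$ whenever $r$ is not a cut, and $F_1+\dots+F_r\ne0$ for $1\le r<R$.*

**Proof.** On each block, an element $u\in U$ has the form
$$u(r)=a_0+a_1r+a_2r^2+\sum_{j=1}^3c_j(-j)^r.$$
The $a_i$ are common to all blocks, and $c_j$ changes only at cuts of type $j$. These six sequences are a basis of solutions of a recurrence of order six, so either run of a block determines its six coefficients. This gives (a).

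A real vector space is not a finite union of proper subspaces. For (b) it therefore suffices to show that none of the following functions agrees with some $u\in U$ on the spare nodes. Here $\zeta$ is a basic wall.

*The indicator of a spare node.* It vanishes on the other run of its block, so $u$ would vanish on the whole block.

*The function $\zeta^{<r}$, where $r$ is not a cut.* If row $r$ is inside a block, one run of that block lies entirely on one side of it. Then $u=\zeta$ or $u=0$ on the whole block, which fails at the last or first node respectively. If row $r$ is a joint, the coefficient of $\zeta$ changes there from 1 to 0, which is not allowed.

*The function $e^{<r}$, where $e=1-\zeta/\zeta(r)$ and $1\le r<R$.* Since $e(r)=0$, formula (1) gives $\mu(e^{<r})=F_1+\dots+F_r$. There are three cases.

- If $5\le r\le R-5$, the first run gives $a_0=1$ and the last gives $a_0=0$.
- If $r<5$, then $u=0$ on the first block, although $e(r-1)\ne0$.
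- If $r>R-5$, then $u=e$ on the last block, although $e(r+1)\neq0$. □

A nonzero linear form on the affine functions of a unit interval is proportional to at most one of the evaluations at its three quarter points. We can therefore *split* it: write it as a combination of two of them with nonzero coefficients. Splitting $\mu^0$ in each spare row and rescaling, we obtain a set $\mathcal H$ of heights with
$$\mu^0=\sum_{b\in\mathcal H}\beta_b\delta_b,\qquad \beta_b\ne0,\qquad\sum_b|\beta_b|=1.$$

**The equations.** For $\theta\in[0,1]^{m+1}$ put
$$\mu_\theta=\delta_{h_0(\theta_0)}-\sum_{i\ge1}\delta_{h_i(\theta_i)}.$$
Let $D$ consist of the $u\in V$ that vanish at the spare nodes and for which the affine function $\theta\mapsto\mu_\theta(u)$ is a linear combination of the equations.

Each equation arises from a function supported on the nodes of its variables. The functions giving the zero combination are constant on each variable row, with signed sum zero. They are spanned by those supported on the nodes of two successive variables. Thus $D$ is the sum of its subspaces $D_I$ supported on the intervals $I$ of types 2 and 3.

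Since $\dim D_I\le4q$, we can choose $u_{j,1},\dots,u_{j,4q}$, for $j=2,3$, so that the $u_{j,l}^I$ span $D_I$ for every interval $I$ of type $j$.

**The walls.** Let $\varepsilon>0$ be small. Define $\xi\in V$ to be 1 on row $r_0$, zero on the other variable rows, and $-\varepsilon\operatorname{sign}\beta_b$ at each $b\in\mathcal H$. Take the following walls:

- the three basic walls;
- the $8q$ walls $\zeta_j+\varepsilon u_{j,l}$, of type $j$;
- the wall $\zeta_1+\varepsilon\xi$, of type 1.

Number them $0,\dots,S$, where $S=8q+3$. Wall $s$ has zeros $y_{s,r}$ and space $Z_s$. As $\varepsilon\to0$ it tends to a basic wall. Let $y^0_{s,r}$ be the zeros of that basic wall, and $F^0_{s,r}$ the weights of $\mu^0$ on it.

**The hinges.** Put
$$\pi_s^0=\sum_rF^0_{s,r}\,\delta_{(s,\,y^0_{s,r})}\quad(0\le s\le S),\qquad \pi^0_{S+1}=\sum_b\beta_b\,\delta_{(S+1,\,b)}.$$
For $0\le s\le S$, $1\le r<R$ and an affine function $J(x)$, define
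$$\omega^0_{s,r}(J)=(\pi^0_{s+1}-\pi^0_s)\big(J(x)\mathbf 1_{y>r}\big).\tag{2}$$
For $J=x-s-1$ this equals $\sum_{r'>r}F^0_{s,r'}$, which is nonzero by Property 3.2(b) and $\mu^0(1)=0$. Split $\omega^0_{s,r}$ on $[s,s+1]$.

**The sample.** The labels are $L$, $A$, and the pairs $(s,r)$ with $0\le s\le S$ and $1\le r\le R$. We read $(-1,r)$ as $L$, and write $B=(S,r_0)$. Put
$$P(x,y)=\big(S+1+\varepsilon\phi(y)+\varepsilon^3x,\ y\big).$$
Let $\Phi$ be the affine bijection with $\Phi(x,t)=P(x,h_0(t))$ for $t\in[0,1]$.

| Points | Position | Label |
|---|---|---|
| Wall points $p_{s,r}$, $r$ not a cut of wall $s$ | $(s,y_{s,r})$ if $s\ge1$; $(-\varepsilon\phi(y_{0,r}),y_{0,r})$ if $s=0$ | $(s-1,r)$ if $F^0_{s,r}>0$, otherwise $(s,r)$ |
| Hinge points | $(x,r)$ for the two abscissae splitting $\omega^0_{s,r}$ | $(s,r)$ if the coefficient is positive, otherwise $(s,r+1)$ |
| Spare points | $P(0,b)$ for $b\in\mathcal H$ in row $r$ | $(S,r)$ if $\beta_b>0$, otherwise $A$ |
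| Cost points | $P(\psi_i(t),h_i(t))$ for each breakpoint $t$ of $\psi_i$ | $A$ |
| Centres | $(s+\frac12,r-\frac12)$; $(-\frac12,\frac12)$; $o=(S+\frac32,r_0-\frac12)$ | $(s,r)$; $L$; $A$ |
| Screen points | $(S+1-\frac1{20R},\,r_0-\frac12\pm\frac13)$ | $B$ |

*Table 1: The sample of a chain program. It has $O(Tq^2)$ sets and $O(Tq^2+\nu)$ points.*

**Property 3.3.** *For all sufficiently small $\varepsilon$:*

*(a) The sample is separable.*

*(b) For every affine piece $\ell$ of $\psi$, some weakly separating machine satisfies $(f_A-f_B)(\Phi(x,t))=\varepsilon^3(x-\ell(t))$.*

*(c) $\Phi(\psi(t),t)\in C_A$ for all $t\in[0,1]$.*

**Proof.** Given a machine, let $G_s$ be the function equal to $f_{(s,r)}$ on each strip $r-1<y<r$. Put $G_{-1}=f_L$ and $G_{S+1}=f_A$. The *jumps* of $G_s$ are
$$J_{s,r}(x)=f_{(s,r+1)}(x,r)-f_{(s,r)}(x,r).$$
Removing them leaves a continuous function, so
$$G_s=\gamma x+v(y)+\sum_rJ_{s,r}(x)\mathbf 1_{y>r}\tag{3}$$
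for some $\gamma\in\mathbb R$ and $v\in V$. Conversely, any $\gamma$, $v$ and affine jumps define a column of a machine.

*A family of machines.* Let $w$ be $\xi$ or a fixed element of $D$. The identity $u^I=\varepsilon^{-1}\big((\zeta_j+\varepsilon u)^I-\zeta_j^I\big)$ gives $w=\sum_sw_s$ with $w_s\in Z_s$ and $w_s=O(1/\varepsilon)$. Define $f^w$ by $G_{-1}=0$ and
$$\begin{aligned}
G_0&=x+\varepsilon\phi(y)-\varepsilon^3w_0(y),\\
G_s-G_{s-1}&=x-s-\varepsilon^3w_s(y)\qquad(1\le s\le S),\\
G_{S+1}-G_S&=x-S-1-\varepsilon\phi(y)+\varepsilon^3w(y).
\end{aligned}$$
Summing shows that $G_{S+1}$ is affine, as required.

For $0\le s\le S$, the $y$-slope of $G_s$ increases by $2\varepsilon+O(\varepsilon^2)$ at each inner node. Within a column, the largest units at height $y$ are therefore those whose rows contain $y$. Moreover $G_s-G_{s-1}=x-s+O(\varepsilon)$. So a point whose abscissa tends to a non-integer is won by the column containing it. Near $x=s$, the sign of $G_s-G_{s-1}$ decides between the two adjacent columns.

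It follows that the centres and screen points are classified correctly and strictly. At each wall or hinge point, the two labels offered in Table 1 tie and beat all others. The remaining points are decided by
$$(G_{S+1}-G_S)(P(x,y))=\varepsilon^3(x+w(y)).\tag{4}$$

*(a)* For $w=\xi$, formula (4) classifies the spare and cost points correctly and strictly.

The ties can be broken in any prescribed directions. Build a perturbation column by column using (3). First choose the jumps to take prescribed values at the hinge points. Then choose $v$ to give $G_s-G_{s-1}$ prescribed values at the wall points, which is possible because the $\delta_{y_{s,r}}$ are independent. Adding a small multiple of this perturbation to $f^\xi$ gives a separating machine.

*(b)* The function $\ell$ agrees with $\psi$ on an open interval. By convexity, $\sum\psi_i(\theta_i)\ge\ell(\theta_0)$ for all solutions in $\mathbb R\times[0,1]^m$. Linear programming duality gives a combination $e(\theta)$ of the equations with
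$$\sum_{i\ge1}\psi_i(\theta_i)-\ell(\theta_0)+e(\theta)\ge0\quad\text{on all of }\mathbb R\times[0,1]^m.$$
The left side cannot depend on $\theta_0$. Distributing the constant term, we may write $e=\ell(\theta_0)+\sum e_i(\theta_i)$ with $e_i$ affine and $\psi_i+e_i\ge0$ on $[0,1]$.

Define $w$ to vanish at the spare nodes, with $w\circ h_0=-\ell$ and $w\circ h_i=e_i$. Then $\mu_\theta(w)=-e(\theta)$, so $w\in D$. By (4), $f^w$ has the required properties.

*(c)* Let $\theta$ be optimal for $t$, and put $z=\Phi(\psi(t),t)$. By Property 3.2(a), there is a combination $\rho_\theta$ of the $\delta_b$ such that $\mu_\theta+\rho_\theta$ annihilates $U$. It can be chosen affine in $\theta$, hence bounded.

We have $\mu_\theta(\xi)=1$, $\rho_\theta(\xi)=O(\varepsilon)$ and $\mu^0(\xi)=-\varepsilon$. So, for some $\kappa=1/\varepsilon+O(1)$, the form
$$\mu=\mu_\theta+\rho_\theta+\kappa\mu^0=\mu_\theta+\sum_b\beta'_b\delta_b$$
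annihilates $\xi$. It also annihilates $U$ and $D$, and hence every $Z_s$. Let $F_{s,r}$ be its weights on wall $s$.

The points $z_i=P(\psi_i(\theta_i),h_i(\theta_i))$ lie in $\operatorname{conv}X_A$. Put
$$\pi_s=\sum_rF_{s,r}\delta_{p_{s,r}}\quad(0\le s\le S),\qquad \pi_{S+1}=\delta_z-\sum_{i\ge1}\delta_{z_i}+\sum_b\beta_b'\delta_{P(0,b)}.$$
Each of these annihilates the function $x$, because $\mu(1)=\mu(\phi)=0$ and $\psi(t)=\sum\psi_i(\theta_i)$. Thus $\pi_s(\gamma x+v(y))=\mu(v)$ for all $s$. In particular, every $\pi_s$ annihilates the affine functions.

Define $\omega_{s,r}$ by (2), with $\pi$ in place of $\pi^0$. By (3), $(\pi_{s+1}-\pi_s)(G_s)=\sum_r\omega_{s,r}(J_{s,r})$. Telescoping gives, for every machine,
$$\sum_{s=0}^{S+1}\pi_s(G_s-G_{s-1})+\sum_{s,r}\omega_{s,r}(J_{s,r})=\pi_{S+1}(f_A)-\pi_0(f_L)=0.\tag{5}$$

As $\varepsilon\to0$, we have $\varepsilon\mu\to\mu^0$ uniformly in $\theta$. By (1) and (2),
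$$\varepsilon\beta'_b\to\beta_b,\qquad \varepsilon F_{s,r}\to F^0_{s,r},\qquad\varepsilon\omega_{s,r}\to\omega^0_{s,r}.$$
Express each $\omega_{s,r}$ through its two hinge points. For small $\varepsilon$, the coefficients of all wall, spare and hinge points in (5) then have the signs used in Table 1.

If the machine weakly separates, all these terms are nonpositive, and so are the terms at the $z_i$. The only other term of (5) is $(f_A-f_B)(z)$, which is therefore nonnegative.

Finally, take a label $i\notin\{A,B\}$. Its centre has abscissa at most $S+\frac12$. The segment from this centre to $z$ crosses the vertical line of the screen at a height within $\frac16+\frac1{10}+o(1)<\frac13$ of $r_0-\frac12$. It thus meets $\operatorname{conv}X_B$, and the shadow rule gives $f_B(z)\ge f_i(z)$. By Property 3.1, $z\in C_A$. □

**Theorem 3.1.** *If the value $\psi$ of a chain program is not affine, its cap is the class of a two-point set in a separable sample with $O(Tq^2)$ sets and $O(Tq^2+\nu)$ points.*

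**Proof.** It suffices to realize the image $Q$ of the cap under $\Phi$. Add to Table 1 the set $X_*=\{p,p'\}$, where $p=\Phi(\psi(0),0)$ and $p'=\Phi(\psi(1),1)$. Let $\chi$ be an affine function vanishing on $pp'$ and positive on its left, where $Q$ lies.

For $0\le y\le R$, this line has equation $x=S+1+\varepsilon\phi_0(y)+O(\varepsilon^3)$, where $\phi_0$ is the affine piece of $\phi$ on row $r_0$. Since $\phi>\phi_0$ outside that row, $\chi<0$ on $X_A$ for small $\varepsilon$.

Take a machine separating the old sample and put $f_*=f_A+\eta\chi$ with $\eta>0$ small. Since $p,p'\in C_A$, this weakly separates the new sample. Adding a still smaller positive constant to $f_*$ separates it. So the new sample is separable, and $C_*\subset\{\chi\ge0\}$.

Each machine of Property 3.3(b) remains weakly separating when extended by $f_*=f_A$. These machines supply the half-planes of all the other edges of $Q$. Hence $C_*\subset Q$.

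Conversely, for $z\in Q$ the segment $[o,z]$ meets $[p,p']$. The shadow rule gives $f_*(z)\ge f_A(z)$ for every weakly separating machine. Property 3.3(c) and convexity give $f_A(z)\ge f_i(z)$ for all old labels $i$. Thus $z\in C_*$. □

### 3.3. Shape, size and testing

**Theorem 3.2.** *Let $Q$ be a convex polygon. Let $n(Q)$ be the least number of points in a separable planar sample having a polygon projectively equivalent to $Q$ as a class. Then, for an absolute constant $C$,*
$$\operatorname{xc}(Q)^{1/3}\le n(Q)\le C\operatorname{xc}(Q)^2.$$
*If $Q$ is a cap, the upper bound holds without a projective transformation.*

**Proof.** The lower bound follows from Property 3.1, since $k\le n$.

For the upper bound, assume that $Q$ is a cap and put $m=\operatorname{xc}(Q)$. Using scaled slacks as coordinates, $Q$ is the image of the solutions in $[0,1]^m$ of some affine equations, under an affine map $(x(\theta),t(\theta))$. Add the equation $\theta_0=t(\theta)$ and take $x(\theta)$ as the total cost. This is a chain program with $T=1$, $q=m+1$ and $\nu=2m$, and its cap is $Q$. Apply Theorem 3.1. □

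**Remark.** The exponent 2 is optimal. Kwan, Sauermann and Zhao [8] proved that an $N$-gon inscribed in a circle has extension complexity $O(\sqrt N)$. Choose one whose vertices have algebraically independent abscissae. By Property 3.1, the vertices of a class are defined over the field generated by the $2n$ sample coordinates. A projective transformation adds at most nine parameters, so $2n(Q)+9\ge N$.

**Theorem 3.3.** *Let $E(n,k)$ be the largest number of edges of a class in a separable planar sample with at most $n$ points and at most $k$ sets. There are absolute constants $c,C>0$ such that, for $n\ge k\ge C$,*
$$(2n/k)^{ck}\le E(n,k)\le(Cn/k)^{3k}.$$
*In particular, $E(n,n)=2^{\Theta(n)}$.*

**Proof.** For integers $N\ge2$ and $T\ge1$, Section 3.4 gives a class with more than $N^T$ edges, using $O(T)$ sets and $O(NT)$ points. For the lower bound, take $N=\lceil2n/k\rceil$ and $T=\lfloor c'k\rfloor$ with $c'$ a small constant.

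The upper bound is increasing in $n$ and in $k\le n$ when $C\ge e$, so we may assume exactly $n$ points and $k$ sets. If the sample lies on a line, so do its classes. Otherwise normalize $f_k=0$. The weakly separating machines then form a pointed cone $W$ in dimension $3k-3$. Each extreme ray contributes at most $k-1$ half-planes to a class, so it suffices to count these rays.

Consider the nonempty polyhedron defined by
$$f_i(p)-f_j(p)\ge1\qquad(p\in X_i,\ j\ne i),$$
and index its constraints by $(p,j)$. Its recession cone is $W$, so every extreme ray of $W$ is the direction of an unbounded edge. The ray is therefore determined by $3k-4$ independent constraints that are tight at one machine $f$ of this polyhedron.

Regard these constraints as edges $ij$ of a multigraph on the labels. By independence, any $t$ labels span at most $3(t-1)$ edges. Every subgraph thus has a vertex of degree at most five, and the labels can be properly coloured with six colours.

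Fix once and for all a point $o_j\in X_j$ for each $j$. Draw the constraint $(p,j)$ as the segment from $p$ to $o_j$, in the colour of $j$.

Suppose that $(p,j)$ and $(p',j')$ have the same colour, with $j\ne j'$. Then $p\notin X_{j'}$ and $p'\notin X_j$. Tightness shows that $f_j-f_{j'}$ is nonnegative at $p$ and nonpositive at $p'$. It is positive at $o_j$ and negative at $o_{j'}$. So the two segments are disjoint unless $p=p'$. After a fixed small perturbation of the points into general position, each colour forms a crossing-free graph.

Ajtai, Chvátal, Newborn and Szemerédi [2] proved that $t$ points in general position support at most $C_0^t$ crossing-free straight-line graphs, with $C_0$ absolute. There are at most $\binom{n+3k}{3k}\le(4n/k)^{3k}$ choices for the set of points $p$. There are then at most $C_0^{24k}$ choices for the six graphs and $2^{3k}$ for the directions of the segments. These choices determine the constraints. □

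**Theorem 3.4.** *Given nonempty $X,Y\subset\mathbb Z^d$ with $m$ points in all, one can compute in strongly polynomial time a rational planar sample with $O(m^2)$ points that is separable if and only if $X$ and $Y$ are linearly separable. Consequently, a strongly polynomial test for planar samples with arbitrarily many sets would give one for integer systems $Ax\le b$ in real unknowns.*

**Proof.** Let $a_1,\dots,a_m$ be the vectors $(p,1)$ for $p\in X$ and $-(p,1)$ for $p\in Y$. Use one group, the equations $\sum_{i\ge1}\theta_ia_i=0$, and the costs $2-\theta_i$. The value $\psi$ is constant. By Gordan's theorem, it equals $2m$ if $X,Y$ are separable and is at most $2m-1$ otherwise.

Add to Table 1 the point $z=\Phi(2m-\frac12,\frac12)$ with label $B$.

- If $\psi=2m$, the machine $f^w$ of Property 3.3(b) classifies $z$ correctly and strictly, by (4). Adding a small multiple of a machine that separates the old sample separates the new one.
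- If $\psi\le2m-1$, then $z$ lies between $\Phi(\psi,\frac12)$ and $o$. It belongs to the old class $C_A$, so the new sample is not separable.

It remains to bound the computation. Let $M\ge1$ bound the absolute values of the input coordinates. Gaussian elimination gives a basis of $D$.

The form $\mu^0$ depends only on $m$. To find it, compute a basis $\mu_1,\mu_2,\dots$ of the forms on the spare nodes that annihilate $U$, and try $\sum_i\lambda^i\mu_i$ for $\lambda=1,2,\dots$. Each of the $O(m)$ conditions of Property 3.2(b) excludes only the roots of a nonzero polynomial of degree at most 12.

The argument above needs just one optimal $\theta$, for $t=\frac12$, and one dual solution $w$. By Cramer's rule, they can be chosen with numerators and denominators at most $(2M)^{\operatorname{poly}(m+d)}$. The reduction does not compute them.

Every smallness requirement on $\varepsilon$ is then a strict inequality between rational functions of $\varepsilon$, valid for all small positive $\varepsilon$. Their degrees are polynomial in $m+d$, and their integer coefficients obey a bound of the same form. By Cauchy's root bound, $\varepsilon=(2M)^{-g(m+d)}$ works for a fixed polynomial $g$. Table 1 is thus computed by polynomially many arithmetic operations on numbers of polynomial length.

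For the last assertion we use a standard reduction. An integer system $Ax\le b$, with entries bounded by $M$, is feasible exactly when $Ax<b+\eta\mathbf 1$ is feasible. Here $1/\eta$ is a power of $2M$ with exponent polynomial in the dimensions. The strict system is feasible exactly when the origin is separable from the points $(-A_i,b_i+\eta)$ and $(0,1)$. □

### 3.4. Example

Let $\sigma_M$ be the piecewise linear interpolant of $u^2$ at the multiples of $1/M$. Let $\Lambda(u)$ be the distance from $u$ to the nearest even integer. For real $u$ and $s\in[0,1]$,
$$2\sigma_1\!\left(\tfrac{u+s}2\right)+2\sigma_1\!\left(\tfrac{u-s}2\right)-s=\sigma_1(u)+|s-\Lambda(u)|,$$
$$\sigma_M(u)=\sigma_1(u)+\sigma_M(\Lambda(u))-\Lambda(u).$$
For $u\in[0,1]$, both identities follow from $\sigma_1(x)=|x|$ on $[-1,1]$. They extend to all $u$ because every side is even in $u$ and grows by $4u+4$ when $u$ is replaced by $u+2$.

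The function $\sigma_M(s)-s$ is 1-Lipschitz on $[0,1]$. Hence, for an integer $N\ge2$,
$$N^2\sigma_{NM}(t)=\sigma_M(Nt)=\min_{0\le s\le1}\Big\{2\sigma_1\!\left(\tfrac{Nt+s}2\right)+2\sigma_1\!\left(\tfrac{Nt-s}2\right)-2s+\sigma_M(s)\Big\}.$$
Applying this $T$ times shows that, for $t\in[0,1]$, $\sigma_{N^T}(t)$ is the minimum of
$$\sum_{g=1}^TN^{-2g}\big(2\sigma_1(\alpha_g)+2\sigma_1(\alpha'_g)-2s_g\big)+N^{-2T}s_T$$
subject to
$$s_0=t,\qquad\alpha_g+\alpha'_g=Ns_{g-1},\qquad\alpha_g-\alpha'_g=s_g,$$
with $s_g\in[0,1]$ and $\alpha_g,\alpha_g'\in[-1,N]$.

After rescaling the variables, this is a chain program with $T$ groups, $q=4$ and $\nu=O(NT)$. By Theorem 3.1, the polygon with the $N^T+1$ vertices
$$(t^2,t),\qquad t=0,\ N^{-T},\ 2N^{-T},\ \dots,\ 1,$$
is the class of $\{(0,0),(1,1)\}$ in a sample with $O(T)$ sets and $O(NT)$ points. For $N=2$, a linear number of points gives $2^T+1$ edges.

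## 4. Discussion and Concluding Remarks

The description of a class by lines through pairs of data points, given in [1], does not extend to arbitrarily many sets. There are at most $\binom n2$ such lines, while a class may have $2^{\Theta(n)}$ edges. Membership in a class can still be decided by linear programming, as Property 3.1 shows.

The construction uses finely placed points and says nothing about typical data. The hardness in Theorem 3.4 requires an unbounded number of sets.

Two questions remain. The first is whether the projective transformation in Theorem 3.2 can be avoided for every polygon. The second is the exact exponent of $n$ in $E(n,k)$ for fixed $k$. For large $k$ it is at least $ck$ by Theorem 3.3, and the upper bound theorem makes it at most $\lfloor(3k-4)/2\rfloor$.
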